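\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amsfonts,amssymb,mathrsfs,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\diag}{\mathrm{diag}}

\theoremstyle{definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}

\begin{document}

\title{On Spectral Factors Determined by their Zeroes and Poles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study factorizations $\Phi=W^*JW$ of a real rational para-Hermitian matrix, where $J$ is a constant signature matrix and $W$ is real rational with the same normal rank as $\Phi$. For $J=I$, Baggio and Ferrante proved that a stochastically minimal factor of full row rank is essentially unique once its zeroes and poles are confined to regions compatible with symplectic symmetry. We give a necessary and sufficient condition for uniqueness, valid for any degree, signature, number of rows and location of zeroes and poles. Namely, $W$ is determined by its structural indices, up to a constant $J$-orthogonal matrix, if and only if the indices of $\Phi$ at every point $\alpha$ are the sums of those of $W$ at $\alpha$ and at $1/\overline\alpha$. We also characterize the factors determined by the degrees of their zeroes and poles. For $J=I$, we find which indices can be prescribed and, for factors of full row rank, the dimension of the solution set.
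\end{abstract}

\section{Introduction and problem definition}

Many problems in filtering, stochastic realization and optimal control call for a factorization $\Phi(z)=W^*(z)W(z)$ in which the zeroes and poles of $W$ are placed in advance. The classical choice is the outer factor of Youla \cite{Youla}. Baggio and Ferrante showed in \cite{BF1} that the poles and the zeroes may be excluded from two independent regions $\mathscr A_p$ and $\mathscr A_z$, each containing exactly one point of every pair $(z,1/z)$ off the unit circle. In \cite{BF2} they proved that such a factor is unique up to a constant orthogonal matrix, provided that it has full row rank and is stochastically minimal.

Later, all minimal factors of full row rank were parametrized by the all-pass divisors of a fixed function \cite{BF3}. For earlier parametrizations see \cite{FMP} and, for nonsquare factors, \cite{PR}. Beyond prescribed regions, Ephremidze, Selesnick and Spitkovsky \cite{ESS} proved that a complex polynomial spectral factor is determined by its determinant if $\det\Phi$ has simple roots, and showed that this can fail for multiple roots. These results leave a natural question: \emph{exactly which spectral factors are determined by their zeroes and poles?}

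We address it in the following setting. Let $\Phi=\Phi^*\in\R(z)^{n\times n}$ have normal rank $r\geq1$, and let $J$ be an $m\times m$ diagonal matrix with diagonal entries $\pm1$. A \emph{$J$-spectral factor} of $\Phi$ is a matrix $W\in\R(z)^{m\times n}$ such that
\[
\Phi=W^*JW,\qquad \rk(W)=r .
\]
The rank condition is automatic if $J=I_m$ or $m=r$. Two factors are \emph{equivalent} if $W_1=QW$ with $Q\in\R^{m\times m}$ and $Q^\top JQ=J$. We say that $W$ is \emph{determined} by certain data if all $J$-spectral factors of $\Phi$ that share those data are equivalent to $W$.

Our main result, Theorem \ref{thm1}, attaches to $W$ an integer $\Delta(W)\geq0$ computed from Smith--McMillan forms. It states that $W$ is determined by its structural indices if and only if $\Delta(W)=0$. For $m=r$, it also bounds by $\Delta(W)$ the McMillan degree of the matrix relating any two factors with those indices. Theorem \ref{thm2} gives the exact criterion when only the degrees of the zeroes and poles are prescribed. It contains the theorem of \cite{BF2}, and shows that stochastic minimality is necessary for this kind of uniqueness when $r\geq2$. Theorem \ref{thm3} settles existence for $J=I_m$. For $J=I_r$ it shows that the solutions, modulo equivalence, depend on exactly $\Delta(W)/2$ real parameters.

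Several ingredients are classical. At a single point off the unit circle, products of matrices with given Smith forms are described by the theory of Hall, Green and Klein and by the solution of Horn's problem \cite{Macdonald,Fulton}. The local form of the condition $\Delta(W)=0$ belongs to that theory. We use state-space formulas and elementary factors for all-pass functions as in \cite{AG}, and the correspondence between lattices and unitary loops \cite{PS}. The sign condition in Theorem \ref{thm2} is a frequency-domain version of the one that governs uniqueness of invariant Lagrangian subspaces \cite{RR,FMX}. Our contribution lies in the global criteria, which include indefinite $J$, tall factors and points of the unit circle, in the degree bound, and in the resulting existence and dimension statements.

{\noindent\bfseries Paper structure.} Section II develops the tools on rational matrices. Section III contains the main theorem and its two companions. Section IV concludes.

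{\noindent\bfseries Notation.} The unit circle is $\T$, and $\overline\C=\C\cup\{\infty\}$. We put $\alpha^*:=1/\overline\alpha$ and $G^*(z):=[G(z^*)]^*$, where the star on a constant matrix is the conjugate transpose. The McMillan degree is $\delta_M$, and $W$ is \emph{stochastically minimal} if $\delta_M(W)=\frac12\delta_M(\Phi)$. We call $\Phi$ a \emph{spectrum} if it is positive semi-definite on $\T$ wherever it is finite. We write $x^\pm:=\max\{\pm x,0\}$, entrywise for vectors, and $\mathbf e_i$ for the standard basis vectors. The submatrix of $M$ with rows $\mathcal R$ and columns $\mathcal C$ is $M[\mathcal R,\mathcal C]$.

\section{Preliminary results}

Fix $\alpha\in\overline\C$. Let $\zeta$ be $z-\alpha$, or $1/z$ if $\alpha=\infty$, and let $\OO$ be the ring of germs analytic at $\alpha$. A matrix is \emph{$\alpha$-regular} if it is analytic at $\alpha$ and its value there has full rank. For $\mu\in\mathbb Z^r$ put $D_\mu:=\diag[\zeta^{\mu_1},\dots,\zeta^{\mu_r}]$. A matrix $G$ of rank $r$, meromorphic at $\alpha$, has a local Smith--McMillan form \cite[Ch.~6]{Kailath}
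\[
G=UD_\mu V,\qquad \mu_1\leq\dots\leq\mu_r,
\]
with $U,V$ $\alpha$-regular, and real if $G$ and $\alpha$ are real. The entries of $\sigma(G;\alpha):=\mu$ are the \emph{structural indices} of $G$ at $\alpha$. The sum $v_k(G;\alpha):=\mu_1+\dots+\mu_k$ is the least order at $\alpha$ of a $k\times k$ minor. The degrees of the pole and of the zero at $\alpha$ are $\delta_p(G;\alpha):=\sum_i\mu_i^-$ and $\delta_z(G;\alpha):=\sum_i\mu_i^+$. We omit $\alpha$ when it is fixed. Note that $\sigma(G^*;\alpha)=\sigma(G;\alpha^*)$, and that $\sigma(G;\overline\alpha)=\sigma(G;\alpha)$ for real $G$.

\begin{Definition}[Defect]
For a $J$-spectral factor $W$ of $\Phi$, let
\[
d_k(W;\alpha):=v_k(\Phi;\alpha)-v_k(W;\alpha)-v_k(W;\alpha^*),\qquad
\Delta(W):=\sum_{\alpha\in\overline\C}\sum_{k=1}^r d_k(W;\alpha).
\]
\end{Definition}

By the Cauchy--Binet formula, $d_k(W;\alpha)\geq0$. Hence $\Delta(W)=0$ if and only if
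\begin{equation}\label{eq:add}
\sigma(\Phi;\alpha)=\sigma(W;\alpha)+\sigma(W;\alpha^*)\quad\text{for all }\alpha\in\overline\C .
\end{equation}

\begin{Remark}
The substitution $z=(1+s)/(1-s)$ preserves realness, structural indices and McMillan degrees. It turns $\T$ into the extended imaginary axis and $\alpha^*$ into $-\overline\alpha$. \emph{The lemmata and all proofs use the variable $s$.} Since $s\mapsto1/s$ commutes with the star, a point under examination may always be assumed finite, with $\zeta=s-\alpha$.
\end{Remark}

The first lemma compares two local factorizations. It uses the pair of opposite triangular decompositions that underlies Mirkovi\'c--Vilonen cycles, see \cite{Anderson}.

\begin{Lemma}\label{lem:bound}
Let $X,X_1$ (of size $n\times r$) and $Y,Y_1$ (of size $r\times n$) be meromorphic at $\alpha$ and of rank $r$. Suppose that $XY=X_1Y_1$, $\sigma(X)=\sigma(X_1)$ and $\sigma(Y)=\sigma(Y_1)$. Put $d_k:=v_k(XY)-v_k(X)-v_k(Y)$. Then $Y_1=TY$ and $X_1=XT^{-1}$, where
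\[
\delta_p(T)\leq d_1+\dots+d_r .
\]
If all the $d_k$ vanish, then $T$ is $\alpha$-regular.
\end{Lemma}

\begin{proof}
The matrices $Y$ and $Y_1$ have the row space of $XY$, so $T$ exists. Let $\mu=\sigma(Y)$ and $\nu=\sigma(X)$. Choose $P\in\C^{r\times n}$ and $Q\in\C^{n\times r}$ such that, for every $k$:
\begin{enumerate}
\item the first $k$ columns of $YQ$, and those of $Y_1Q$, contain a $k\times k$ minor of order $v_k(Y)$;
\item the first $k$ rows of $PX$, and those of $PX_1$, contain a $k\times k$ minor of order $v_k(X)$;
\item the $k$-th leading principal minor of $PXYQ$ has order $v_k(XY)$.
\end{enumerate}
Each requirement defines a nonempty Zariski open set of pairs $(P,Q)$, so they can be met together. By 1) and 2), triangularization over $\OO$ gives
\[
YQ=KD_\mu N,\qquad PX=MD_\nu H .
\]
Here $K,H$ are $\alpha$-regular, and $N,M$ are meromorphic with unit diagonal, $N$ upper and $M$ lower triangular. By 3), the $k$-th leading principal minor $p_k$ of $HK$ has order $d_k$. Thus $HK=LR$, with $L$ lower triangular and $R$ upper triangular with unit diagonal. The entries in row $k$ of $R$ are minors of $HK$ divided by $p_k$. So $D_dR$ is analytic, where $d=(d_1,\dots,d_r)$.

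Repeat this for $X_1,Y_1$, adding the subscript $1$. We have
\[
PXYQ=(MD_\nu LD_\mu)(D_\mu^{-1}RD_\mu N),
\]
so uniqueness of the LU factorization gives $RD_\mu N=R_1D_\mu N_1$. Therefore
\[
T=(Y_1Q)(YQ)^{-1}=K_1R_1^{-1}RK^{-1}=K_1(D_dR_1)^{-1}(D_dR)K^{-1}.
\]
The matrix $D_dR_1$ is analytic with determinant $\zeta^{d_1+\dots+d_r}$. By Jacobi's formula, every minor of its inverse has order at least $-(d_1+\dots+d_r)$. By Cauchy--Binet the same is true of $T$, which proves the bound. The last assertion follows because $\det T$ has order $v_r(Y_1)-v_r(Y)=0$.
\end{proof}

For a nonsingular $r\times r$ matrix $G$, let $\NN(G):=\{x\in\OO^r: Gx\in\OO^r\}$. The Smith--McMillan form shows that $\OO^r/\NN(G)\cong\bigoplus_i\OO/\zeta^{\sigma_i(G)^-}\OO$. In particular, $\NN(G)$ has codimension $\delta_p(G)$. This gives a standard property of minimal products.

\begin{Lemma}\label{lem:min}
For $X,Y$ as in Lemma \ref{lem:bound}, $\delta_p(XY)\leq\delta_p(X)+\delta_p(Y)$. If equality holds, then $\sigma(X)^-\leq\sigma(XY)^-$ and $\sigma(Y)^-\leq\sigma(XY)^-$ entrywise. The same holds with $\delta_z$ and positive parts.
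\end{Lemma}

\begin{proof}
After removing $\alpha$-regular outer factors, we may assume $X,Y$ square. The space $\{x\in\NN(Y):Yx\in\NN(X)\}$ has codimension at most $\delta_p(X)+\delta_p(Y)$ and lies in $\NN(XY)$. This proves the inequality. In case of equality the two spaces coincide, so $\NN(XY)\subseteq\NN(Y)$. Then $\OO^r/\NN(Y)$ is a quotient of $\OO^r/\NN(XY)$, whence $\sigma(Y)^-\leq\sigma(XY)^-$. Transposition gives the claim for $X$, and inversion gives the claims for zeroes.
\end{proof}

The next lemma realizes a nilpotent local perturbation by a global $J$-unitary function.

\begin{Lemma}\label{lem:pert}
Let $J$ be $r\times r$, let $\alpha\in\C$, and let $\Omega$ be the set $\{\alpha,\alpha^*,\overline\alpha,\overline\alpha^{\,*}\}$. For $\beta\in\{\alpha,\alpha^*\}$, let $K_\beta$ be a $\beta$-regular $r\times r$ matrix and let $u_\beta\in\C^r\setminus\{0\}$. Assume that $u_{\alpha^*}^*Ju_\alpha=0$, and that these vectors are real if $\alpha$ is real. Then there are uncountably many $T\in\R(s)^{r\times r}$ that are regular outside $\Omega$, satisfy $T^*JT=J$ and $T(\infty)=I_r$, and are such that, for $\beta\in\{\alpha,\alpha^*\}$,
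\begin{equation}\label{eq:pert}
TK_\beta=\tilde K_\beta\Big(I_r+\frac{\epsilon\,ab}{s-\beta}\Big),\qquad a:=K_\beta(\beta)^{-1}u_\beta,\quad b:=u_{\beta^*}^*JK_\beta(\beta),
\end{equation}
with $\tilde K_\beta$ $\beta$-regular and $\epsilon=\epsilon(T,\beta)\neq0$. Note that $ba=0$.
\end{Lemma}

\begin{proof}
Put $u_{\overline\beta}:=\overline{u_\beta}$. Let $A:=\diag[\beta]_{\beta\in\Omega}$, and let $C$ have columns $u_\beta$, $\beta\in\Omega$. For real $\tau$, define a Hermitian matrix $P$ by
\[
P_{\beta^*\beta}:=\tau,\qquad P_{\gamma\beta}:=-\frac{u_\gamma^*Ju_\beta}{\overline\gamma+\beta}\quad(\gamma\neq\beta^*).
\]
Then $A^*P+PA=-C^*JC$. For large $\tau$ we have $P^{-1}=\tau^{-1}\Pi+O(\tau^{-2})$, where $\Pi$ is the matrix of the permutation $\beta\mapsto\beta^*$. Set
\[
T:=I_r+CP^{-1}(sI+A^*)^{-1}C^*J,\qquad S:=JT^*J=I_r-C(sI-A)^{-1}P^{-1}C^*J .
\]
The identity $C^*JC=P(sI-A)-(sI+A^*)P$ gives $TS=I_r$. It also gives
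\[
\det T=\det(sI-PAP^{-1})/\det(sI+A^*)=1 .
\]
Conjugation only permutes the index set $\Omega$, so $T$ is real. Clearly $T$ is regular outside $\Omega$.

Let $\beta\in\{\alpha,\alpha^*\}$ and $\zeta=s-\beta$. We have expansions
\[
TK_\beta=xb/\zeta+T_0+O(\zeta),\qquad K_\beta^{-1}S=-ay/\zeta+S_0+O(\zeta),
\]
where $x$ is a column and $y=\tau^{-1}u_{\beta^*}^*J+O(\tau^{-2})$ is a row, nonzero for large $\tau$. The product of the two expansions is $I_r$, so $xbS_0=T_0ay$. Hence $T_0a$ is a multiple of $x$. As $\tau\to\infty$ we have $T_0a\to u_\beta\neq0$. Thus $x=\epsilon T_0a$ with $\epsilon\neq0$ for large $\tau$. It follows that $\tilde K_\beta:=TK_\beta(I_r-\epsilon ab/\zeta)$ is analytic at $\beta$. Its determinant is $\det K_\beta$, which proves (\ref{eq:pert}).

Finally, $T\neq I_r$ depends continuously on $\tau$ and tends to $I_r$ as $\tau\to\infty$. So it takes uncountably many values.
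\end{proof}

If $W$ has $r$ rows, distinct matrices $T$ from Lemma \ref{lem:pert} give inequivalent factors $TW$, because $T(\infty)=I_r$. Factors with more rows are handled as follows.

\begin{Lemma}\label{lem:tall}
Let $W$ be a $J$-spectral factor of $\Phi$.
\begin{enumerate}
\item Suppose $d_r(W;\cdot)\equiv0$, which is always the case if $m=r$. Then $W=NW_0$, where $N\in\R^{m\times r}$ and $J_0:=N^\top JN$ is a signature matrix. The map $W'\mapsto NW'$ preserves structural indices. It induces a bijection from the equivalence classes of $J_0$-spectral factors onto those of $J$-spectral factors with $d_r\equiv0$.
\item Otherwise, uncountably many pairwise inequivalent $J$-spectral factors have the structural indices of $W$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Write $W=NW_0$, where $N\in\R[s]^{m\times r}$ is a minimal basis of the column space of $W$ \cite{Forney}. This means that $N$ is regular at all finite points and $NE^{-1}$ is regular at $\infty$, where $E=\diag[s^{c_1},\dots,s^{c_r}]$ and the $c_j$ are the column degrees. Put $c:=\sum_jc_j$ and $\Psi:=N^*JN$. The matrix $\Psi$ is nonsingular because $\rk(\Phi)=r$. Comparing $r\times r$ minors gives
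\[
d_r(W;\alpha)=v_1(\det\Psi;\alpha)-v_r(N;\alpha)-v_r(N;\alpha^*).
\]
Summing over $\alpha$ yields $\sum_\alpha d_r(W;\alpha)=2c$. If $m=r$, then $\det N$ is constant and $c=0$.

1) Here $c=0$, so $N$ is constant and can be normalized as stated. The inertia of $J_0$ is given by the nonzero eigenvalues of $\Phi$ at generic points of the axis. So any other factor with $d_r\equiv0$ can be written as $N_1W'$ with $N_1^\top JN_1=J_0$. By Witt's extension theorem, two such matrices $N,N_1$ differ by a $J$-orthogonal left factor. Hence the map on classes is well defined and onto. If $NW'=QNW''$, then $W'=J_0N^\top JQNW''$, which proves injectivity.

2) Here $c>0$. Let $\mathcal P$ be the space of real polynomial $m\times r$ matrices with column degrees at most $c_j$. Let $\mathcal H$ be the space of real polynomial matrices $H=H^*$ with $\deg H_{ij}\leq c_i+c_j$. Their dimensions are $m(c+r)$ and $rc+r(r+1)/2$. We claim that the map $X\mapsto X^*JX$ from $\mathcal P$ to $\mathcal H$ is a submersion at $N$.

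Choose $A$ polynomial in $s$ and $B$ polynomial in $1/s$, both real, with $AN=I_r$ and $BNE^{-1}=I_r$. Given $H\in\mathcal H$, put
\[
X_+:=\tfrac12JA^*H,\qquad X_-:=\tfrac12JB^*(E^*)^{-1}H,\qquad Z:=X_+-X_- .
\]
Then $N^*JX_\pm=H/2$, the matrix $X_+$ is polynomial, and $X_-E^{-1}$ is polynomial in $1/s$. The Laurent polynomial $S:=JZA-A^*Z^*J$ satisfies $S^*=-S$ and $JSN=Z$. Split it as $S_++S_-$, with $S_+$ polynomial and $S_-$ strictly proper. Then $S_+^*=-S_+$, and
\[
X:=X_+-JS_+N=X_-+JS_-N
\]
lies in $\mathcal P$ and solves $N^*JX+X^*JN=H$. This proves the claim.

Minimal bases with column degrees $c_j$ form an open subset of $\mathcal P$, and the claim applies to each of them. So those satisfying $X^*JX=\Psi$ form a nonempty manifold $\mathcal M$ of dimension $(m-r)c+mr-r(r+1)/2$. For $X\in\mathcal M$, the factor $XW_0$ has the indices of $W_0$ at finite points and those of $EW_0$ at $\infty$. These are the indices of $W$. Equivalence of such factors corresponds to the action $X\mapsto QX$ of the $J$-orthogonal group.

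Let $p=r+q$ be the dimension of the span of all coefficient vectors of $X$. Then $q\leq c$, and $q\geq1$ because $c>0$. A tangent vector to the orbit of $X$ is given by a linear map $F$ from this span to $\R^m$ with $x^\top JFy+y^\top JFx=0$. These are $p(p+1)/2$ independent conditions, so the orbit has dimension at most $mp-p(p+1)/2$. Its codimension in $\mathcal M$ is therefore at least
\[
(m-r)(c-q)+q(q+1)/2>0 .
\]
Every orbit thus has measure zero, and there are uncountably many orbits.
\end{proof}

The last two lemmata are needed only for Theorem \ref{thm3}. The first is a form of the Beurling--Lax theorem.

\begin{Lemma}\label{lem:BL}
Let $\Sigma$ be a finite self-conjugate subset of the open right half-plane. For $\beta\in\Sigma$, let $G_\beta$ be a nonsingular $m\times m$ matrix meromorphic at $\beta$, with $G_{\overline\beta}$ conjugate to $G_\beta$. There is a unique rational $T$ with $T^*T=I_m=T(\infty)$ such that $TG_\beta^{-1}$ is $\beta$-regular for $\beta\in\Sigma$ and $T$ is regular elsewhere in the open right half-plane. Moreover, $T$ is real.
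\end{Lemma}

\begin{proof}
An all-pass matrix that is regular in the open right half-plane is also regular in the left one, and it is bounded on the axis. So it is constant. This gives uniqueness, and uniqueness gives realness.

For existence, which we prove without the symmetry assumption, multiply by a scalar Blaschke product to make all $G_\beta$ analytic. We induct on the sum of the orders of the $\det G_\beta$. If this sum is zero, take $T=I_m$. Otherwise $G_\beta(\beta)x=0$ for some $\beta$ and some unit vector $x$. Put
\[
B:=I_m+\Big(\frac{s-\beta}{s+\overline\beta}-1\Big)xx^* .
\]
The matrices $G_\gamma B^{-1}$, $\gamma\in\Sigma$, are analytic, and the sum drops by one. If $T'$ solves the problem for them, take $T=T'B$.
\end{proof}

We call three nondecreasing integer $r$-tuples $(\mu,\nu,\lambda)$ a \emph{Horn triple} if they are the eigenvalues of Hermitian matrices $A$, $B$ and $A+B$. This is equivalent to a trace identity together with Horn's finite list of linear inequalities \cite[Thm.~1]{Fulton}.

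\begin{Lemma}\label{lem:horn}
\begin{enumerate}
\item There are nonsingular $r\times r$ meromorphic germs with indices $\nu$ and $\mu$ whose product has indices $\lambda$ if and only if $(\mu,\nu,\lambda)$ is a Horn triple. The same holds for real germs.
\item Let $(\mu,\nu,\lambda)$ be a Horn triple with nonnegative entries. Consider a real nilpotent matrix with Jordan blocks of sizes $\lambda_i$. Its invariant subspaces with Jordan type $\nu$ and quotient type $\mu$ form a variety of complex dimension $\sum_i(r-i)(\lambda_i-\mu_i-\nu_i)$. The real points of this variety have the same real dimension.
\end{enumerate}
\end{Lemma}

\begin{proof}
Point 1) is \cite[Thms.~1 and 7]{Fulton}, which hold over any discrete valuation ring. For the complex dimension in 2), see \cite[Ch.~II, \S4]{Macdonald} and \cite[\S4]{vL}. The variety is a fiber of an uncompactified convolution morphism for $GL_r$. By \cite[Thm.~1.1]{Haines} it is paved over $\R$ by products of lines and punctured lines, which gives the real dimension.
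\end{proof}

\section{The main theorem}

Two definitions are needed for the statements. The first relies on Rellich's theorem \cite[Ch.~II, \S6]{Kato}. Near a point $\alpha\in\T$ we have
\begin{equation}\label{eq:rellich}
\Phi=V^*\Lambda V,\qquad \Lambda=\diag[\phi_1,\dots,\phi_r],
\end{equation}
where $V$ is $\alpha$-regular with orthonormal rows on $\T$. The meromorphic functions $\phi_i$ are the eigenvalues of $\Phi$ on $\T$ that do not vanish identically. We number them so that $\phi_i$ has order $\sigma_i(\Phi;\alpha)$.

\begin{Definition}[Sign condition]
The matrix $\Phi$ satisfies the sign condition if every $\alpha\in\T$ has a punctured neighbourhood in $\T$ on which the $\phi_i$ that vanish at $\alpha$ all have one constant sign, and the $\phi_i$ with a pole at $\alpha$ all have one constant sign. The two signs may differ.
\end{Definition}

The condition holds for every spectrum, and for every $\Phi$ without zeroes and poles on $\T$.

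\begin{Definition}[Unmixed-symplectic region \cite{BF1}]
A set $\mathscr A\subset\overline\C\setminus\T$ is unmixed-symplectic if it contains exactly one of $z$ and $1/z$ for each $z\notin\T$.
\end{Definition}

\begin{Theorem}\label{thm1}
Let $W\in\R(z)^{m\times n}$ be a $J$-spectral factor of $\Phi$, with $\rk(\Phi)=r\geq1$.
\begin{enumerate}
\item $W$ is determined by its structural indices if and only if (\ref{eq:add}) holds, that is, $\Delta(W)=0$. If $\Delta(W)>0$, uncountably many pairwise inequivalent factors have the indices of $W$.
\item If $m=r$, every $J$-spectral factor with the indices of $W$ has the form $TW$, where $T^*JT=J$ and $\delta_M(T)\leq\Delta(W)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
The argument has four steps.
\begin{enumerate}[i)]
\item We reduce to $m=r$.
\item We add up the local bounds of Lemma \ref{lem:bound}. This gives point 2), and uniqueness when $\Delta(W)=0$.
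\item When $\Delta(W)>0$, we show that certain output directions of $W$ at $\alpha$ and at $\alpha^*$ have a degenerate pairing.
\item We use this degeneracy in Lemma \ref{lem:pert} to deform $W$ without changing its indices.
\end{enumerate}

\emph{Step i).} If $d_r(W;\cdot)\not\equiv0$, then $\Delta(W)>0$, and point 1) is Lemma \ref{lem:tall}.2. Otherwise Lemma \ref{lem:tall}.1 allows us to assume $m=r$.

\emph{Step ii).} Let $W_1$ have the indices of $W$. Both have the row space of $\Phi$, so $W_1=TW$ with $T$ real rational and $T^*JT=J$. Apply Lemma \ref{lem:bound} at $\alpha$ to $(W^*J)W=(W_1^*J)W_1$. It gives $\delta_p(T;\alpha)\leq\sum_kd_k(W;\alpha)$. Summing over $\alpha$ proves point 2). If $\Delta(W)=0$, then $T$ is constant.

\emph{Step iii).} Suppose that $d_k(W;\alpha)>0$ for some $k$ and $\alpha$. Let $\mu=\sigma(W;\alpha)$ and $\nu=\sigma(W;\alpha^*)$. For $\beta\in\{\alpha,\alpha^*\}$ take a local form $W=K_\beta D_{\sigma(W;\beta)}V_\beta$, real if $\beta$ is real. Up to regular outer factors, $\Phi$ equals $D_\nu MD_\mu$ near $\alpha$, where $M:=K_{\alpha^*}^*JK_\alpha$. Put $M_0:=M(\alpha)$. We claim that there are sets
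\[
\mathcal R=\{i:\nu_i\leq t'\},\qquad \mathcal C=\{i:\mu_i\leq t\}
\]
such that $M_0[\mathcal R,\mathcal C]$ has rank less than $\min\{|\mathcal R|,|\mathcal C|\}$.

Assume that all these submatrices have full rank. Put $\mathcal C_0=\{i:\mu_i<\mu_k\}$ and $\mathcal C_1=\{i:\mu_i\leq\mu_k\}$, and define $\mathcal R_0,\mathcal R_1$ in the same way from $\nu$. Then $|\mathcal C_0|,|\mathcal R_0|<k\leq|\mathcal C_1|,|\mathcal R_1|$. By symmetry, let $|\mathcal C_0|\leq|\mathcal R_0|$. The columns of $M_0[\mathcal R_0,\mathcal C_0]$ are independent, and $M_0[\mathcal R_0,\mathcal C_1]$ has rank $|\mathcal R_0|$. So we can add columns from $\mathcal C_1$ to obtain a nonsingular square submatrix with rows $\mathcal R_0$.

Since $M_0[\mathcal R_1,\mathcal C_1]$ has rank at least $k$, we can border this submatrix to a nonsingular $k\times k$ one. Its row set lies between $\mathcal R_0$ and $\mathcal R_1$, and its column set lies between $\mathcal C_0$ and $\mathcal C_1$. The corresponding minor of $D_\nu MD_\mu$ has order $\sum_{i\leq k}(\mu_i+\nu_i)$. This contradicts $d_k(W;\alpha)>0$, and the claim follows.

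\emph{Step iv).} By the claim, there are nonzero vectors $a$ and $a'$, supported on $\mathcal C$ and $\mathcal R$ respectively, such that
\[
M_0a\ \text{ vanishes on }\mathcal R,\qquad a'^*M_0\ \text{ vanishes on }\mathcal C .
\]
They can be taken real if $\alpha$ is real. If $\alpha=\alpha^*$, then $M_0$ is Hermitian and the two sets are nested, say $\mathcal C\subseteq\mathcal R$. In that case we replace $\mathcal R$ by $\mathcal C$ and take $a'=a$.

Apply Lemma \ref{lem:pert} with $u_\alpha=K_\alpha(\alpha)a$ and $u_{\alpha^*}=K_{\alpha^*}(\alpha^*)a'$. At $\alpha$ we have $b=a'^*M_0$ and
\[
TW=\tilde K_\alpha D_\mu\big(I_r+\epsilon\,\zeta^{-1}D_\mu^{-1}abD_\mu\big)V_\alpha .
\]
If $a_ib_j\neq0$, then $i\in\mathcal C$ and $j\notin\mathcal C$, so $\mu_j>\mu_i$. The matrix in parentheses is therefore analytic, and its determinant is $1$. Hence $\sigma(TW;\alpha)=\mu$. The same argument applies at $\alpha^*$. Realness takes care of the conjugate points, and $T$ is regular everywhere else. So the uncountably many inequivalent factors $TW$ all have the indices of $W$.
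\end{proof}

\begin{Remark}
The bound in point 2) can be attained. For $\Phi=J=I_2$, the factors $\diag[1,z^k]$ and $\diag[z^k,1]$ have the same indices, and $\Delta=2k=\delta_M(T)$.
\end{Remark}

We next prescribe only the degrees $\delta_p(W;\cdot)$ and $\delta_z(W;\cdot)$. For $r=1$ these are the same data as the indices, so Theorem \ref{thm1} applies directly.

\begin{Theorem}\label{thm2}
Let $W$ be a $J$-spectral factor of $\Phi$, with $r\geq2$. Then $W$ is determined by the degrees of its zeroes and poles if and only if the following three conditions hold.
\begin{enumerate}[(a)]
\item Counting degrees, $W$ has half as many poles and half as many zeroes as $\Phi$. For $m=r$, this is stochastic minimality.
\item If $\alpha\notin\T$ and $\alpha,\alpha^*$ are both poles (both zeroes) of $W$, then $\Phi$ has exactly one negative (positive) index at $\alpha$.
\item $\Phi$ satisfies the sign condition.
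\end{enumerate}
The conditions are sufficient also for $r=1$.
\end{Theorem}

\begin{proof}
Write $\lambda=\sigma(\Phi;\alpha)$, $\mu=\sigma(W;\alpha)$ and $\nu=\sigma(W;\alpha^*)$. Since $v_r=\delta_z-\delta_p$, the function $d_r(W;\cdot)$ depends only on the degrees. It vanishes under (a). By Lemma \ref{lem:tall}, it also vanishes if $W$ is determined by its degrees. So in both directions we may assume $m=r$. Then $d_r\equiv0$, and each half of (a) implies the other. By Lemma \ref{lem:min}, (a) is equivalent to
\begin{equation}\label{eq:loc}
\delta_p(\Phi;\alpha)=\delta_p(W;\alpha)+\delta_p(W;\alpha^*),\qquad
\delta_z(\Phi;\alpha)=\delta_z(W;\alpha)+\delta_z(W;\alpha^*)
\end{equation}
for all $\alpha$.

\emph{Sufficiency.} Let $\alpha\neq\alpha^*$. Lemma \ref{lem:min} gives $\mu^-\leq\lambda^-$ and $\nu^-\leq\lambda^-$. If one of $\alpha,\alpha^*$ is not a pole of $W$, then by (\ref{eq:loc}) one of $\mu^-,\nu^-$ is zero and the other is $\lambda^-$. If both are poles, then by (b) only the first entries of the three vectors are nonzero. In either case $\lambda^-=\mu^-+\nu^-$, and $\mu^-$ is fixed by $\lambda$ and the degrees. The same holds for positive parts.

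Let $\alpha=\alpha^*$. With $V$ as in (\ref{eq:rellich}), write $W=YV$, so that $Y^*JY=\Lambda$. By (c), every $\lambda_i$ is even. If $x\in\NN(Y)$, then
\[
\sum_i\phi_i|x_i|^2=(Yx)^*J(Yx)
\]
is bounded on the axis near $\alpha$. The terms with $\lambda_i\geq0$ are bounded, and the others have a common sign. So every term is bounded, and $\NN(Y)\subseteq\NN(D_{\lambda/2})$. Both spaces have codimension $\frac12\delta_p(\Phi;\alpha)$ by (\ref{eq:loc}). They are thus equal, and $\mu^-=\lambda^-/2$. The same argument applied to $Y^{-1}J(Y^*)^{-1}=\Lambda^{-1}$ gives $\mu^+=\lambda^+/2$.

So (\ref{eq:add}) holds, and any factor with the degrees of $W$ has the indices of $W$. Theorem \ref{thm1} now gives uniqueness.

\emph{Necessity.} By Theorem \ref{thm1}, we have $\lambda=\mu+\nu$ at every point. We use the following observation, for $g=I_r+\epsilon ab/\zeta$ with $ba=0$.
\begin{quote}
$(\dagger)$ If $b$ is supported on $\{j:\mu_j>0\}$, or $a$ is supported on $\{i:\mu_i<0\}$, then $gD_\mu$ and $D_\mu$ have the same $\delta_p$ and the same $\delta_z$.
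\end{quote}
In the first case $gD_\mu-D_\mu$ is analytic, so $\delta_p$ is unchanged. In the second case $(gD_\mu)^{-1}-D_\mu^{-1}$ is analytic, so $\delta_z$ is unchanged. In both cases $\delta_z-\delta_p$ is unchanged, because $\det g=1$.

Suppose that (a) or (b) fails. Then there are $\alpha\neq\alpha^*$ and $i\neq j$ such that
\begin{equation}\label{eq:ij}
(\mu_j>0\ \text{ or }\ \mu_i<0)\quad\text{and}\quad(\nu_i>0\ \text{ or }\ \nu_j<0).
\end{equation}
Indeed, if (\ref{eq:loc}) fails, then $\mu_j\nu_j<0$ for some $j$, which forces $\alpha\neq\alpha^*$. Exchanging $\alpha$ and $\alpha^*$ if needed, we get $\mu_j>0>\nu_j$, and any $i\neq j$ will do. If (b) fails for zeroes, then $\mu_r$, $\nu_r$ and $\mu_{r-1}+\nu_{r-1}$ are positive. So $\mu_j>0$ and $\nu_i>0$ for some $i\neq j$. The case of poles is symmetric.

Take a local form $\Phi=UD_\lambda V$ at $\alpha$, real if $\alpha$ is real. Comparing $(UD_\nu)(D_\mu V)$ with $(W^*J)W$ in Lemma \ref{lem:bound}, we get
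\[
W=KD_\mu V,\qquad W^*J=UD_\nu K^{-1},
\]
with $K$ $\alpha$-regular. Apply Lemma \ref{lem:pert} with $K_\alpha=K$, $K_{\alpha^*}=I_r$, $u_\alpha=K(\alpha)\mathbf e_i$ and $u_{\alpha^*}=J[K(\alpha)^*]^{-1}\mathbf e_j$. Then $g=I_r+\epsilon\,\mathbf e_i\mathbf e_j^\top/\zeta$, and
\[
TW=\tilde KgD_\mu V,\qquad (TW)^*J=W^*JT^{-1}=UD_\nu g^{-1}\tilde K^{-1}.
\]
By (\ref{eq:ij}), $(\dagger)$ and the transpose of $(\dagger)$, the factors $TW$ have the degrees of $W$ at $\alpha$ and $\alpha^*$, and hence everywhere. This contradicts uniqueness.

Finally, suppose that (c) fails at $\alpha=\alpha^*$, where $\lambda=2\mu$. Lemma \ref{lem:bound}, applied to (\ref{eq:rellich}), gives $W=KD_\mu V$ with $K$ $\alpha$-regular. Then $K^*JK=(D_\mu^*)^{-1}\Lambda D_\mu^{-1}$. So $K(\alpha)^*JK(\alpha)$ is diagonal and nonsingular, and its entries have the signs of the $\phi_i$, each of which has even order. Hence $J$ is indefinite on the span $F_-$ of the columns of $K(\alpha)$ with $\mu_i<0$, or on the span $F_+$ of those with $\mu_i>0$. That span contains a vector $u_\alpha\neq0$ with $u_\alpha^*Ju_\alpha=0$.

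If $\alpha$ is real, $u_\alpha$ can be chosen real. To see this, let $F_t$ be the set of values at $\alpha$ of the analytic vectors of the form $\zeta^{-t}Wx$, $x\in\OO^n$. It is the span of the columns of $K(\alpha)$ with $\mu_i\leq t$, and it is invariant under conjugation. Now $F_-=F_{-1}$, while $F_+$ is the $J$-orthogonal complement of $F_0$. So both are spanned by real vectors.

Apply Lemma \ref{lem:pert} with $K_\alpha=K$ and this $u_\alpha$. The vectors $a$ and $b=a^*K(\alpha)^*JK(\alpha)$ have the same support, so $(\dagger)$ applies. Again the factors $TW$ contradict uniqueness.
\end{proof}

\begin{Corollary}\label{cor}
Let $\mathscr A_p$ and $\mathscr A_z$ be unmixed-symplectic. Let $W\in\R(z)^{r\times n}$ be a stochastically minimal $J$-spectral factor with no poles in $\mathscr A_p$ and no zeroes in $\mathscr A_z$. All factors with these properties are equivalent to $W$ if and only if $\Phi$ satisfies the sign condition.
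\end{Corollary}

\begin{proof}
Condition (a) holds. Condition (b) is vacuous, since a real factor has the same degrees at $z=1/\alpha$ and $z=1/\overline\alpha$. By (\ref{eq:loc}), $\delta_p(W;\alpha)$ equals $0$ on $\mathscr A_p$, $\frac12\delta_p(\Phi;\alpha)$ on $\T$, and $\delta_p(\Phi;\alpha)$ elsewhere. The degrees of the zeroes are fixed in the same way. So the factors in question are exactly those with the degrees of $W$, and Theorem \ref{thm2} applies. For $r=1$ we have $\Phi=\pm W^*W$, and the sign condition holds automatically.
\end{proof}

\begin{Remark}
For $J=I_r$, Corollary \ref{cor} gives the theorem of \cite{BF2}, after removing $\T$ from the regions used there. For indefinite $J$, uniqueness can fail. Take $J=\diag[1,-1]$, $u=[1\ \,1]^\top$ and $\Phi=(2-z-z^{-1})J$. The matrices $(z-1)I_2+t(z+1)uu^\top J$, $t\in\R$, are pairwise inequivalent minimal factors. Each has its only pole at $\infty$ and its only zero at $1$.
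\end{Remark}

It remains to decide which indices occur. A \emph{pattern} assigns to each $\alpha\in\overline\C$ a nondecreasing integer $r$-tuple $\mu(\alpha)=\mu(\overline\alpha)$, which is zero for all but finitely many $\alpha$.

\begin{Theorem}\label{thm3}
Let $\Phi$ be a spectrum of rank $r\geq1$, let $J=I_m$ with $m\geq r$, and let $\mu(\cdot)$ be a pattern. Put $\lambda(\alpha)=\sigma(\Phi;\alpha)$.
\begin{enumerate}
\item There is a spectral factor $W\in\R(z)^{m\times n}$ with $\sigma(W;\cdot)=\mu(\cdot)$ if and only if:
\begin{enumerate}[(a)]
\item $2\mu(\alpha)=\lambda(\alpha)$ for every $\alpha\in\T$;
\item for every $\alpha\notin\T$ there is a Horn triple $(\mu(\alpha),\mu(\alpha^*),\rho)$ with
\[
\rho_i\leq\lambda_i(\alpha)\leq\rho_{i+m-r},\qquad i=1,\dots,r,
\]
where $\rho_i:=+\infty$ for $i>r$.
\end{enumerate}
\item If $m=r$ and such a $W$ exists, these factors form a semialgebraic set of dimension $\frac12r(r-1)+\frac12\Delta(W)$. Each equivalence class has dimension $\frac12r(r-1)$.
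\end{enumerate}
\end{Theorem}

\begin{proof}
Fix $\alpha\neq\alpha^*$, and abbreviate $\mu=\mu(\alpha)$, $\nu=\mu(\alpha^*)$, $\lambda=\lambda(\alpha)$ and $h=m-r$. We first show that (b) holds at $\alpha$ if and only if there is a local factorization
\begin{equation}\label{eq:XY}
\Phi=XY,\qquad \rk(X)=\rk(Y)=r,\quad \sigma(X)=\nu,\quad\sigma(Y)=\mu,
\end{equation}
with $X$ of size $n\times m$ and $Y$ of size $m\times n$. For real $\alpha$ the argument can be carried out with real germs.

Up to regular outer factors, $XY=D_\nu MD_\mu$, where $M$ is the product of an $r\times m$ and an $m\times r$ $\alpha$-regular matrix. The nonsingular matrices $M$ of this form are the analytic ones with $\rk\,M(\alpha)\geq r-h$. Necessity is Sylvester's rank inequality. For sufficiency, write each nonunit entry of the Smith form of $M$ as $\zeta^\kappa=[1\ \,0]\,[\zeta^\kappa\ \,1]^\top$. So (\ref{eq:XY}) exists if and only if $\lambda$ is the index vector of a product of three square matrices with indices $\nu,\kappa,\mu$, for some $\kappa\geq0$ with at most $h$ nonzero entries. By Lemma \ref{lem:horn}.1, the order of the three factors is immaterial. The condition is therefore that $(\mu,\nu,\rho)$ and $(\kappa,\rho,\lambda)$ be Horn triples for some $\rho$ and some such $\kappa$.

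If $(\kappa,\rho,\lambda)$ is a Horn triple, Weyl's inequalities give $\rho_i\leq\lambda_i\leq\rho_{i+h}$. Conversely, assume these inequalities and put $\rho_i^{(j)}:=\min\{\lambda_i,\rho_{i+j}\}$. Then $\rho^{(0)}=\rho$, $\rho^{(h)}=\lambda$ and $\rho_i^{(j)}\leq\rho_i^{(j+1)}\leq\rho_{i+1}^{(j)}$. Interlacing spectra are related by a positive semi-definite perturbation of rank at most one \cite[\S4.3]{HJ}. By Lemma \ref{lem:horn}.1, $\lambda$ is thus the index vector of a product $M_h\cdots M_1D_\rho$, with each $M_j$ analytic and $\rk\,M_j(\alpha)\geq r-1$. We take $\kappa=\sigma(M_h\cdots M_1)$. This proves the equivalence.

1) Condition (b) is necessary because $\Phi=W^*W$ is a factorization (\ref{eq:XY}). On the axis, the sum of the principal $k\times k$ minors of $\Phi$ is the sum of the squared moduli of the $k\times k$ minors of $W$. Hence $v_k(\Phi)\leq2v_k(W)$ there, and $d_k\geq0$ gives (a).

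Conversely, assume (a) and (b). Let $W_o$ be a real spectral factor with $r$ rows \cite{Youla}. Let $\Sigma$ be the set of points $\beta$ of the open right half-plane such that $\mu(\cdot)$ or $\sigma(W_o;\cdot)$ is nonzero at $\beta$ or at $\beta^*$. At each $\beta\in\Sigma$ choose a factorization (\ref{eq:XY}), compatibly with conjugation. Comparing row and column spaces, we get $Y=Y_0W_o$ and $X=W_o^*X_0$ with $X_0Y_0=I_r$. Let $G_\beta:=[Y_0\ \,Z]$, where the columns of $Z$ are a basis of $\ker X_0$, again chosen compatibly with conjugation. Then
\[
Y=G_\beta\begin{bmatrix}W_o\\0\end{bmatrix},\qquad X=[W_o^*\ \,0]\,G_\beta^{-1}.
\]
Take $T$ from Lemma \ref{lem:BL} and put $W:=T\left[\begin{smallmatrix}W_o\\0\end{smallmatrix}\right]$. This is a real spectral factor. At $\beta\in\Sigma$ we have $T=KG_\beta$ with $K$ $\beta$-regular, so $W=KY$ and $W^*=XK^{-1}$. Thus $W$ has the required indices at $\beta$ and $\beta^*$. Its indices vanish at all other points off the axis. On the axis they equal $\lambda/2$, by the necessity of (a).

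2) The factors with the given pattern have a common denominator and numerators of bounded degree. They are defined by polynomial equations and inequations in the numerator coefficients, so they form a semialgebraic set.

Associate with $W$ the modules $\OO^{1\times r}W$ at the points $\beta\in\Sigma$ with $\mathrm{Im}\,\beta\geq0$. Two factors have the same modules if and only if the all-pass matrix relating them is regular in the open right half-plane, that is, constant. So the fibers of this semialgebraic map are the equivalence classes, and each is a copy of the orthogonal group. By the construction in 1), the image consists of all tuples of modules $\OO^{1\times r}Y$ arising from (\ref{eq:XY}), with $Y$ real at real points.

Fix $\beta$ and multiply $X,Y$ by powers of $\zeta$ so that all indices are nonnegative. This leaves the $d_k$ unchanged. With $\Phi=UD_\lambda V$, the possible modules correspond to the submodules of $\OO^{1\times r}/\OO^{1\times r}D_\lambda$ with type $\nu$ and quotient type $\mu$. By Lemma \ref{lem:horn}.2, they form a set of dimension
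\[
\sum_i(r-i)(\lambda_i-\mu_i-\nu_i)=\sum_kd_k(W;\beta).
\]
This is a real dimension for real $\beta$. For nonreal $\beta$ it is a complex dimension, and it accounts for both $\beta$ and $\overline\beta$. The image thus has real dimension $\sum_{\beta\in\Sigma}\sum_kd_k(W;\beta)$. This equals $\Delta(W)/2$, because $d_k$ is invariant under the star and vanishes outside $\Sigma\cup\Sigma^*$.
\end{proof}

\begin{Remark}
Let $p=2z-1$, $q=2-z$ and $\Phi=(p^*p)^2I_2$. The factor $pq\,I_2$ has zeroes at both $1/2$ and $2$, so \cite{BF2} does not apply to it. Its defect is $0$, and it is determined by its indices. The factor $\diag[p^2,q^2]$ has the same degrees but defect $4$. It belongs to a two-dimensional family of inequivalent factors with identical indices.
\end{Remark}

\begin{Remark}
Theorem \ref{thm3} fails for indefinite $J$. Let $\Phi=\left[\begin{smallmatrix}0&z\\1/z&0\end{smallmatrix}\right]$ and $J=\diag[1,-1]$. The pattern with $\mu(0)=(-1,1)$, and zero elsewhere, satisfies (a) and (b). If $W$ realized it, the nonzero vector $z^{-1}JW\mathbf e_2=(W^*)^{-1}\mathbf e_1$ would be analytic on $\overline\C$ and vanish at $\infty$, which is impossible.
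\end{Remark}

\section{Conclusions}

A real rational $J$-spectral factor with the rank of $\Phi$ is determined by its structural indices exactly when these add up to the indices of $\Phi$. For factors of full row rank, the defect in this identity bounds the degree of the matrix relating two solutions. If moreover $J=I$, half the defect is the number of free parameters. When only degrees are prescribed and $r\geq2$, uniqueness requires stochastic minimality and is decided by Theorem \ref{thm2}. By the change of variable in Section II, all these results hold in continuous time as well.

Existence with prescribed indices for indefinite $J$ is not settled here. The last remark shows that it involves global obstructions in addition to the local conditions of Theorem \ref{thm3}.

\end{document}
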